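# A Small Dose of Trust Cures Heterogeneity: Optimal Query Complexity of Byzantine-Robust Learning under Hessian Variance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust methods for heterogeneous data usually assume that the workers' gradients are close, and they converge only to a neighborhood of a solution. We keep only the Hessian variance assumptions behind Byz-VR-MARINA and let the server occasionally evaluate the true objective and its gradient. We determine how many such trusted queries are needed. With a fraction $\delta$ of Byzantine workers, Hessian variance $L_\pm$ and initial gap $\Delta_0$, our method Byz-VR-Winnow finds an $\varepsilon$-stationary point with $O(1+(\sqrt\delta L_\pm\Delta_0/\varepsilon^2)^{2/3})$ queries. This improves the dependence on $\varepsilon$ from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$. Under the Polyak-Łojasiewicz condition, the method converges superlinearly in the number of queries. It supports compression and non-uniform sampling. For polynomially many workers, we prove that both bounds are optimal up to constants, unless gradient descent on the trusted oracle is cheaper. The lower bounds allow randomization and unlimited communication.

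## 1 Introduction

In collaborative and federated learning, some participants may send arbitrary messages. These Byzantine workers hide in the differences between the messages of the good workers. Gorbunov et al. (2023) showed with Byz-VR-MARINA that variance reduction removes two sources of such differences, sampling and compression. Their analysis replaces the usual bound on the variance of stochastic gradients with bounds on the variance of gradient *differences*, called Hessian variance assumptions.

A third source remains: the good workers hold different data. For this source they keep a uniform bound,
$$\tfrac1G\textstyle\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x.$$
This bound fails already for quadratics with different Hessians. Adding a term $B\|\nabla f(x)\|^2$ on the right relaxes it, but restricts $\delta$ to $O(1/B)$. In both cases, an error of order $\delta\zeta^2$ is considered unavoidable (Karimireddy et al., 2022; Allouah et al., 2023b).

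One line of Byz-VR-MARINA does not fit this picture. The method starts from the exact gradient $g^0=\nabla f(x^0)$, which a server cannot compute from untrusted messages. The source's appendix replaces it with a robust aggregate. Yet the standard instances behind the $\delta\zeta^2$ bound differ only by linear terms, so one exact gradient tells them apart. Moreover, between its full-gradient rounds the method aggregates only gradient differences, whose spread depends on the Hessian variance and not on $\zeta$. This suggests a first question.

> **Q1:** *Can a few exact gradients replace the bound on gradient heterogeneity, and remove the error floor, when only the Hessian variance is bounded?*

Exact information may come from a large curated validation set or a costly certified computation, so it should be used sparingly. Defenses with trusted data consult it at every iteration (Xie et al., 2019; Cao et al., 2021; Molodtsov et al., 2025).

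Optimization with a proxy loss offers a better benchmark. If the server has a proxy $\hat f$ such that $f-\hat f$ is $\beta$-smooth, then $O(\beta\Delta_0/\varepsilon^2)$ true gradients suffice (Woodworth et al., 2023). A robust aggregate of gradient differences is as accurate as such a proxy with $\beta\approx\sqrt\delta L_\pm$. For a single proxy this rate is optimal, since the proxy may be zero (Carmon et al., 2020). The server, however, hears from $n$ separate workers.

> **Q2:** *What is the smallest possible number of trusted evaluations?*

We answer both questions. Related work is discussed in Appendix A.

**Table 1.** Trusted queries needed to reach $\|\nabla f\|\le\varepsilon$ (NC) or $f-f_*\le\varepsilon$ (PŁ). Here $\beta=\sqrt\delta L_\pm$, $\kappa=\beta/\mu$ and $\ell=\ln(\Delta_0/\varepsilon)$. Constant factors and additive constants are omitted.

| Method | Bounded gradient heterogeneity? | Error floor? | NC | PŁ |
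|---|---|---|---|---|
| Byz-VR-MARINA; Byz-DASHA-PAGE (Rammal et al., 2024) | needed | yes | – | – |
| Gradient descent on the oracle | no | no | $L\Delta_0/\varepsilon^2$ | $L\ell/\mu$ |
| One proxy (Woodworth et al., 2023) | no | no | $\beta\Delta_0/\varepsilon^2$ | $(1+\kappa)\ell$, if strongly convex |
| **Byz-VR-Winnow** | no | no | $(\beta\Delta_0/\varepsilon^2)^{2/3}$ | $\ell/\ln(1+(\ell/\kappa^2)^{1/3})$ |

**Our Contributions.** The workers are split as $[n]=\mathcal G\sqcup\mathcal B$, where $G=|\mathcal G|\ge(1-\delta)n$ and $0<\delta<1/2$. The goal is to minimize
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad x\in\mathbb R^d,$$
where each $f_i$ may be a finite sum. Byzantine workers know all data and everything computed so far, including the good messages of the current round.

⋄ **New method.** Byz-VR-Winnow uses each trusted answer both to restart variance reduction and to reweight the workers. Good workers send only compressed mini-batch gradient differences.

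⋄ **Better rates with no error floor.** We prove the bounds in the last row of Table 1 (Theorems 2.1 and 2.2). They do not depend on $n$, $d$, $L$ or the gradient heterogeneity.

⋄ **Matching lower bounds.** With polynomially many workers, no method beats the better of gradient descent and Byz-VR-Winnow by more than a constant factor (Theorem 3.1 and Corollary 3.2).

## 2 Byz-VR-Winnow: Variance Reduction with Rare Trusted Queries

**Trusted oracle.** A *trusted query* at $x$ returns $f(x)$ and $\nabla f(x)$ to the server. It does not name any worker as good or bad.

**Robust aggregation.** We write $\mathrm{CM}$ for the coordinate-wise median and $\mathrm{clip}_\rho(v)=v\min\{1,\rho/\|v\|\}$, with $\mathrm{clip}_\rho(0)=0$.

**Compression.** Workers use an unbiased compressor: $\mathbb E\mathcal Q(v)=v$ and $\mathbb E\|\mathcal Q(v)-v\|^2\le\omega\|v\|^2$. Good workers draw fresh, independent randomness for sampling and compression.

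**Assumptions.** These are the assumptions of Gorbunov et al. (2023), without the one on gradient heterogeneity. Let $\Delta_i(x,y)=\nabla f_i(x)-\nabla f_i(y)$.

**Assumption 2.1.** The function $f$ is $L$-smooth, and $f(x^0)-f_*\le\Delta_0$, where $f_*=\inf f$.

**Assumption 2.2** (Global Hessian variance; Szlendak et al., 2022). For some $L_\pm>0$ and all $x,y$,
$$\frac1G\sum_{i\in\mathcal G}\|\Delta_i(x,y)-(\nabla f(x)-\nabla f(y))\|^2\le L_\pm^2\|x-y\|^2.$$

**Assumption 2.3** (Local Hessian variance). Good workers have unbiased estimators $\widehat\Delta_i$ with batch size $b$ such that, for all $x,y$,
$$\frac1G\sum_{i\in\mathcal G}\mathbb E\|\widehat\Delta_i(x,y)-\Delta_i(x,y)\|^2\le\frac{\mathcal L_\pm^2}{b}\|x-y\|^2.$$

The server knows these constants and $\delta$. We set
$$\beta=\sqrt\delta L_\pm,\qquad V^2=\omega(L^2+L_\pm^2)+(1+\omega)\mathcal L_\pm^2/b .$$
Thus $V=0$ for exact, uncompressed differences. In the upper bounds, $O(\cdot)$ hides numerical constants and one factor $1/(1-2\delta)$.

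**New Method: Byz-VR-Winnow.** Given an accuracy $\varepsilon$ and parameters $\lambda>0$ and $S\ge1$, let
$$M=\left\lceil\frac{4L}{\lambda}+\Big(\frac{2048}{n}+\frac\delta S\Big)\frac{V^2}{\lambda^2}\right\rceil,\quad H^2=\frac{6}{1-2\delta}\Big(L_\pm^2+\frac{4V^2}{M}\Big),\quad R=\frac\varepsilon\lambda,\quad \rho=\frac{12H^2R}{\lambda}.\tag{1}$$

**Algorithm 1 (Byz-VR-Winnow).** The input is an anchor $y$, its trusted value and gradient, and weights $w$ in the simplex. By default, $y=x^0$ and $w_i=1/n$. Repeat the following *epoch*.

1. Set $z^0=y$ and $v_i^0=0$ for all $i\in[n]$.
2. For $j=0,\dots,M-1$:
   - Compute $c^j=\mathrm{CM}(v_1^j,\dots,v_n^j)$, $u_i^j=\mathrm{clip}_\rho(v_i^j-c^j)$ and $g^j=\nabla f(y)+c^j+\sum_{i=1}^nw_iu_i^j$.
   - If $\|g^j\|\le\varepsilon/2$, set $z=z^j$ and go to line 4 (*early exit*).
   - Set $e^j=-g^j/\|g^j\|$ and broadcast $z^{j+1}=z^j+(R/M)e^j$.
   - Each good worker sends $\mathcal Q(\widehat\Delta_i(z^{j+1},z^j))$. The server adds the message of each worker $i$ to $v_i^j$ to obtain $v_i^{j+1}$.
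3. Set $z=z^M$.
4. Make a trusted query at $z$. If $\|\nabla f(z)\|\le\varepsilon$, **return** $z$ and $w$.
5. If there was no early exit and $f(z)\le f(y)-\varepsilon R/8$, set $y=z$ (*descent*).
6. Otherwise the epoch is a *mistake*. Keep $y$ and compute
$$a_i=\begin{cases}\big\langle u_i^j,\ \nabla f(z)/\|\nabla f(z)\|\big\rangle&\text{after an early exit at step }j,\\[2pt] \frac1M\sum_{j<M}\langle u_i^j,e^j\rangle&\text{otherwise.}\end{cases}$$
Multiply each $w_i$ by $1+a_i/(2\rho)$ and normalize the weights.

Since $|a_i|\le\rho$, the weights stay positive. The server needs $O(nd)$ memory and $O(nd)$ operations per round.

**Why the exponent improves.** A robust aggregator can be off by order $\beta R$ at distance $R$ from the anchor, and it can repeat that error in every epoch. This limits $R$ to about $\varepsilon/\beta$ and gives the proxy rate.

Algorithm 1 travels farther and accepts that some epochs fail. To spoil an epoch, the attackers must shift by about $\varepsilon$ the mean of vectors whose spread is about $L_\pm R$. The weight update then gains about $\varepsilon^2/(L_\pm R)^2$ in relative entropy to the uniform distribution on $\mathcal G$. Only $O(\delta)$ can be gained over the whole run. The number of epochs is therefore about
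$$\frac{\Delta_0}{\varepsilon R}+\frac{\delta L_\pm^2R^2}{\varepsilon^2},$$
and the best $R$ gives the power $2/3$.

**General Non-Convex Functions.** The proofs for this section are in Appendix C.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. Take any $S\ge\max\{1,(\beta\Delta_0/\varepsilon^2)^{2/3}\}$ and $\lambda=S\varepsilon^2/\Delta_0$. Then Algorithm 1 stops almost surely, and its output satisfies $\|\nabla f(z)\|\le\varepsilon$. In expectation, it uses $O(S)$ trusted queries and*
$$O\left(S+\frac{L\Delta_0}{\varepsilon^2}+\Big(\frac1n+\frac\delta S\Big)\frac{V^2\Delta_0^2}{S\varepsilon^4}\right)$$
*communication rounds. If $V=0$, both bounds hold deterministically.*

In other words, $T$ queries give $\|\nabla f\|^2=O(\beta\Delta_0/T^{3/2})$. If $V=0$ and $S\le L\Delta_0/\varepsilon^2$, the number of rounds has the same order as for gradient descent without attackers. Sampling and compression affect only the number of rounds. Appendix C.2 shows that the oracle may also be inexact.

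**Functions Satisfying the Polyak-Łojasiewicz (PŁ) Condition.**

**Assumption 2.4.** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.

**Theorem 2.2.** *Let Assumptions 2.1–2.4 hold and $\ell=\ln(\Delta_0/\varepsilon)\ge2$. Set*
$$\theta=\Big(\frac{\mu^2\ell}{\beta^2}\Big)^{1/3},\qquad S=\max\Big\{1,\frac{\ell}{\ln(1+\theta)}\Big\},\qquad\lambda=\frac\mu\theta .$$
*For $k=1,\dots,\lceil\ell/\ln(2+\theta)\rceil$, run Algorithm 1 with accuracy $\varepsilon_k=\sqrt{2\mu\Delta_0(2+\theta)^{-k}}$, starting from the point and weights returned by the previous run. The final point satisfies $f(z)-f_*\le\varepsilon$. In expectation, the procedure uses $O(S)$ trusted queries and $O(MS)$ rounds. If $V=0$, both bounds hold deterministically.*

Let $\kappa=\beta/\mu$. For $\ell\le\kappa^2$, the number of queries is $O((\kappa\ell)^{2/3})$. For $\ell\ge\kappa^2$, it is $O(1+\ell/\ln(1+\ell/\kappa^2))$, so the convergence is superlinear. The theorem does not require $\kappa$ to be small.

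## 3 Lower Bounds

We allow any randomized method with unlimited computation and communication, and count only its trusted queries. The proofs are in Appendix D.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $T\ge0$, $\delta n\ge C(T+1)^3$ and*
$$\lambda_T=\min\{L,\ \beta/\sqrt{T+1}\}.$$
*Consider any method that makes at most $T$ trusted queries and outputs $\hat x$.*

*(i) There is a problem satisfying Assumptions 2.1 and 2.2 on which, with probability at least $3/4$,*
$$\|\nabla f(\hat x)\|^2\ge\frac{\lambda_T\Delta_0}{C(T+1)}.$$

*(ii) If $\mu\le L/C$, there is a problem satisfying Assumptions 2.1, 2.2 and 2.4 on which, with probability at least $3/4$,*
$$f(\hat x)-f_*\ge\frac{\Delta_0}{3}\Big(1+\frac{\mu}{\lambda_T}\Big)^{-C(T+1)}.$$

*Both problems have dimension $O((T+1)\log(T+2))$. Their Byzantine workers follow the protocol, using fixed poisoned losses.*

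For $T=1$, this shows that the exact initialization of Byz-VR-MARINA leaves a worst-case error of order at least $\min\{L,\beta\}\Delta_0$ under Hessian variance alone.

**Corollary 3.2.** *Let $\delta\le1/3$. Let $T^*$ be the least number of trusted queries with which some method reaches accuracy $\varepsilon$ with probability at least $1/2$, on all problems of the class and in all dimensions. Define*
$$\mathcal T_{\rm NC}=1+\min\Big\{\frac{L\Delta_0}{\varepsilon^2},\Big(\frac{\beta\Delta_0}{\varepsilon^2}\Big)^{2/3}\Big\},\qquad \mathcal T_{\rm PL}=1+\min\Big\{\frac{L\ell}{\mu},\frac{\ell}{\ln(1+\theta)}\Big\}.$$
*In the non-convex case, $T^*+1=\Theta(\mathcal T_{\rm NC})$ whenever $\delta n\ge C\mathcal T_{\rm NC}^3$. In the PŁ case with $\ell\ge2$ and $\mu\le L/C$, $T^*+1=\Theta(\mathcal T_{\rm PL})$ whenever $\delta n\ge C\mathcal T_{\rm PL}^3$.*

**Scope.** Some condition on $n$ is necessary, because with unlimited communication $n+1$ queries suffice for every $\varepsilon$. Indeed, let the workers upload their losses. The server picks a set of workers whose average loss is smooth, bounded below and consistent with all earlier answers. It then queries an $\varepsilon$-stationary point of that average. Each failure adds a new independent linear constraint on the $n$ averaging weights.

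We do not know whether the cube in Theorem 3.1 can be lowered. We also do not claim that the round complexity for $V>0$ is optimal.

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023a.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023b.
- X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. *NDSS*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
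- E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.
- R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- E. Gorbunov, S. Horváth, P. Richtárik, G. Gidel. Variance reduction is an antidote to Byzantine workers. *ICLR*, 2023. arXiv:2206.00529.
- R. Jiang, Q. Jin, A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.
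- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, P. Richtárik. Communication compression for Byzantine robust learning: New efficient algorithms and improved rates. *AISTATS*, 2024.
- J. Regatti, H. Chen, A. Gupta. ByGARS: Byzantine SGD with arbitrary number of attackers. arXiv:2006.13421, 2020.
- A. Rodomanov, Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Mathematical Programming*, 2022.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.
- N. Tupitsa, S. Horváth, M. Takáč, E. Gorbunov. Federated learning can find friends that are advantageous. arXiv preprint, 2024.
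- B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*, 2023.
- C. Xie, O. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.

## A Detailed Related Work

**Byzantine robustness.** Rammal et al. (2024) improve both the rate and the error floor of Byz-VR-MARINA. Shi et al. (2025) give optimal rates under bounded heterogeneity for a class of aggregation-based methods. Gaucher et al. (2026) use Hessian similarity for strongly convex problems. Their guarantee under similarity has a floor set by the heterogeneity at the optimum, and it requires the analogue of $\beta\lesssim\mu$. Clipping around a center comes from Karimireddy et al. (2021), and the recursive estimator from Nguyen et al. (2017).

**Trusted data and proxies.** Learning the workers' weights from trusted data is an established idea (Regatti et al., 2020; Cao et al., 2021; Tupitsa et al., 2024; Molodtsov et al., 2025). These methods use the data at every iteration. Woodworth et al. (2023) and Chayti and Karimireddy (2024) save target gradients by using similar auxiliary losses, but their non-convex bounds remain of order $\varepsilon^{-2}$ or worse.

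**Techniques.** Multiplicative updates on mistakes are due to Littlestone (1988). Our potential argument is that of the Prod algorithm (Cesa-Bianchi et al., 2007). Deriving superlinear convergence from a bounded total error is familiar from quasi-Newton methods (Rodomanov and Nesterov, 2022; Jiang et al., 2023). Our lower bound uses a chain in the style of Carmon et al. (2020) and a hidden random path in the style of Aldous (1983). The additional difficulty here is that every hard function must be an average over most members of one public list of losses with small Hessian variance.

## B Useful Facts

We use the inequalities
$$t-t^2\le\ln(1+t)\le t\quad(|t|\le\tfrac12),\qquad\|v-\mathrm{clip}_\rho(v)\|\le\frac{\|v\|^2}{4\rho}.\tag{2}$$
The next bound is standard (compare Allouah et al., 2023a).

**Lemma B.1.** *Let $c=\mathrm{CM}(v_1,\dots,v_n)$ and $\bar v=\frac1G\sum_{i\in\mathcal G}v_i$. Then*
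$$\frac1G\sum_{i\in\mathcal G}\|v_i-c\|^2\le\frac3{1-2\delta}\cdot\frac1G\sum_{i\in\mathcal G}\|v_i-\bar v\|^2 .$$

*Proof.* Consider one coordinate, and suppose $c\ge\bar v$; the other case is symmetric. At least $n/2-\delta n\ge(1-2\delta)G/2$ good values are at least $c$. Hence $(c-\bar v)^2$ is at most $2/(1-2\delta)$ times the variance of the good values. Add that variance and sum over the coordinates. ∎

## C Missing Proofs and Details From Section 2

### C.1 Key Lemmas

Fix an epoch, and let $\mathbb E'$ and $\mathbb P'$ denote conditioning on the history before it. For $i\in\mathcal G$, let $\xi_i^j=v_i^j-\Delta_i(z^j,y)$, and let $\bar\xi^j$ be the average of these vectors. Taking maxima over the steps $j$ at which $g^j$ is computed, define
$$D^2=\max_j\frac1G\sum_{i\in\mathcal G}\|v_i^j-c^j\|^2,\qquad\Xi=\max_j\|\bar\xi^j\|.$$

**Lemma C.1 (Spread and noise).** *We have $\mathbb E'D^2\le H^2R^2$ and $\mathbb E'\,\Xi\le\varepsilon/16$. If $V=0$, then $D\le HR$ and $\Xi=0$ always.*

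*Proof.* Freeze $\xi_i^j$ after an early exit. The increments $\mathcal Q(\widehat\Delta_i)-\Delta_i$ are conditionally centered and independent across good workers. Their conditional second moments are at most
$$(1+\omega)\mathbb E\|\widehat\Delta_i-\Delta_i\|^2+\omega\|\Delta_i\|^2 .$$
By Assumptions 2.1–2.3, the average of these quantities over $\mathcal G$ is at most $V^2(R/M)^2$. There are at most $M$ increments, so Doob's $L^2$ inequality gives
$$\mathbb E'\max_j\frac1G\sum_{i\in\mathcal G}\|\xi_i^j\|^2\le\frac{4V^2R^2}{M},\qquad\mathbb E'\,\Xi^2\le\frac{4V^2R^2}{MG}\le\frac{\varepsilon^2}{256}.$$
The last step uses (1) and $G\ge n/2$.

Since $\|z^j-y\|\le R$, Assumption 2.2 bounds the variance of the good $v_i^j$ by $2L_\pm^2R^2+\frac2G\sum_{i\in\mathcal G}\|\xi_i^j\|^2$. Lemma B.1 now gives the bound on $D$. If $V=0$, all $\xi_i^j$ vanish. ∎

Define the potential
$$\Phi(w)=\frac1G\sum_{i\in\mathcal G}\ln(nw_i).$$
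It is initially $0$. By Jensen's inequality, $\Phi\le\ln(n/G)\le2\delta$ at all times.

**Lemma C.2 (Progress from a mistake).** *A mistake changes $\Phi$ by at least*
$$\frac1{2\rho}\Big(\frac\varepsilon4-\frac{3D^2}{4\rho}-\Xi\Big).$$

*Proof.* We first find a probability vector $\pi$ on the steps and unit vectors $e^j$ such that $a_i=\sum_j\pi_j\langle u_i^j,e^j\rangle$ and
$$\sum_j\pi_j\langle\nabla f(z^j)-g^j,e^j\rangle\ge\varepsilon/4.\tag{3}$$

After an early exit at step $j$, put all mass on $j$ and take $e^j=\nabla f(z)/\|\nabla f(z)\|$. Then (3) holds because $\|\nabla f(z)\|>\varepsilon$ and $\|g^j\|\le\varepsilon/2$.

Otherwise take $\pi$ uniform and $e^j$ as in the algorithm. Then $\langle g^j,e^j\rangle<-\varepsilon/2$ for all $j$. Smoothness and the failed test in line 5 give
$$-\frac\varepsilon8<\frac{f(z)-f(y)}{R}\le-\frac\varepsilon2+\frac1M\sum_j\langle\nabla f(z^j)-g^j,e^j\rangle+\frac{LR}{2M}.$$
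Since $LR/(2M)\le\varepsilon/8$, inequality (3) follows.

Next, by the definitions of $g^j$ and $\xi_i^j$,
$$\nabla f(z^j)-g^j=\frac1G\sum_{i\in\mathcal G}(v_i^j-c^j)-\sum_{i=1}^nw_iu_i^j-\bar\xi^j.\tag{4}$$
By (2), replacing $v_i^j-c^j$ with $u_i^j$ changes the first term by at most $D^2/(4\rho)$ in norm. Substituting (4) into (3) gives
$$\frac1G\sum_{i\in\mathcal G}a_i-\sum_{i=1}^nw_ia_i\ge\frac\varepsilon4-\frac{D^2}{4\rho}-\Xi .$$
Also $\frac1G\sum_{i\in\mathcal G}a_i^2\le D^2$ by Jensen's inequality. The change in $\Phi$ equals
$$\frac1G\sum_{i\in\mathcal G}\ln\Big(1+\frac{a_i}{2\rho}\Big)-\ln\Big(1+\sum_{i=1}^n\frac{w_ia_i}{2\rho}\Big).$$
By (2), this is at least
$$\frac1{2\rho}\Big(\frac1G\sum_{i\in\mathcal G}a_i-\sum_{i=1}^nw_ia_i\Big)-\frac{D^2}{4\rho^2},$$
and the claim follows. ∎

**Lemma C.3 (Number of epochs).** *Run Algorithm 1 one or more times, passing the weights on, with the same $\lambda$ and $S$ but possibly different accuracies. Suppose that $\beta^2/\lambda^2\le S$ and that at most $K_0$ epochs are not mistakes. Then the total number $K$ of epochs satisfies $\mathbb EK\le2K_0+O(S)$. If $V=0$, then $K\le K_0+O(S)$ always.*

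*Proof.* By (1), $3H^2R^2/(4\rho)=\varepsilon/16$ and $\varepsilon/\rho=\lambda^2/(12H^2)$. The latter ratio does not depend on the accuracy. Only mistakes change $\Phi$, so Lemmas C.1 and C.2 give, for every epoch,
$$\mathbb E'[\text{change in }\Phi]\ge\frac1{2\rho}\Big(\frac\varepsilon4\,\mathbb P'(\text{mistake})-\frac\varepsilon8\Big)=\frac{\lambda^2}{96H^2}\Big(\mathbb P'(\text{mistake})-\frac12\Big).$$
Sum over the first $\min\{K,k\}$ epochs, of which all but at most $K_0$ are mistakes. Since $\Phi\le2\delta$,
$$\tfrac12\,\mathbb E\min\{K,k\}-K_0\le192\,\delta H^2/\lambda^2 .$$
By (1) and the hypothesis, $\delta H^2/\lambda^2\le30S/(1-2\delta)$. Letting $k\to\infty$ proves the first claim.

If $V=0$, every mistake raises $\Phi$ by at least $\lambda^2/(128H^2)$. Hence there are at most $256\,\delta H^2/\lambda^2=O(S)$ mistakes. ∎

### C.2 General Non-Convex Functions

*Proof of Theorem 2.1.* Each descent lowers $f(y)$ by at least $\varepsilon^2/(8\lambda)$. Counting also the last epoch, we may take
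$$K_0=1+8\lambda\Delta_0/\varepsilon^2=1+8S.$$
Moreover, $\beta^2/\lambda^2=(\beta\Delta_0/\varepsilon^2)^2/S^2\le S$, so Lemma C.3 applies. The method uses $K+1$ queries and at most $MK$ rounds. Substituting $\lambda$ into (1) gives the stated round bound. Line 4 certifies the output. ∎

**Inexact oracle.** Suppose the trusted gradients have error at most $\varepsilon/100$ and the trusted values have error at most $\varepsilon R/100$. Then (3) loses at most $2\varepsilon/100$, and (4) gains a term of norm at most $\varepsilon/100$. So Lemma C.2 holds with $0.22\varepsilon$ in place of $\varepsilon/4$. Since $0.22>1/8$, the proof of Lemma C.3 goes through with different constants. Each descent still lowers $f$ by at least $\varepsilon R/10$. Thus Theorem 2.1 holds with $\|\nabla f(z)\|\le1.01\varepsilon$.

### C.3 Functions Satisfying the PŁ Condition

*Proof of Theorem 2.2.* By Assumption 2.4, run $k$ ends with $f(z)-f_*\le\Delta_0(2+\theta)^{-k}$. This gives the final accuracy. It also shows that run $k$ has at most
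$$\frac{8\lambda\Delta_0(2+\theta)^{-(k-1)}}{\varepsilon_k^2}=4+\frac8\theta$$
descents. Using $\ell\ge2$ and $\ln(1+\theta)\le\theta$, we may take
$$K_0=\Big(5+\frac8\theta\Big)\Big(1+\frac{\ell}{\ln(2+\theta)}\Big)\le26S.$$
Finally, $\beta^2/\lambda^2=\ell/\theta\le S$, so Lemma C.3 applies. ∎

## D Missing Proofs and Details From Section 3

We construct functions $F_s$ indexed by a secret string $s$. We show that each $F_s$ is the average over the good members of one fixed list of losses. We then show that a few queries reveal too little of $s$.

### D.1 The Hard Functions

Let $\bar T=T+1$ and $N=20\bar T$. Let $h$ be the least integer with $W:=2^h\ge8\bar TN$. A *node* is a word $\nu\in\{0,1\}^h$. An *edge* is a pair $(\nu,\nu')$ in which $\nu'$ is obtained from $\nu$ by dropping the first bit and appending a bit. There are $2W$ edges.

For $s\in\{0,1\}^N$, put $s_t=0$ for $t\notin[N]$. Define the nodes $\nu_t=(s_{t-h+1},\dots,s_t)$ for $0\le t\le N$, and the edges $e_t=(\nu_{t-1},\nu_t)$ for $t\in[N]$. The node $\nu_0$ does not depend on $s$.

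Fix unit vectors $o_\nu\in\mathbb R^{d_0}$ with pairwise distances greater than $1$. A normalized $\pm1$ code with relative distance above $1/4$ provides them with $d_0=O(h)$, by the Gilbert–Varshamov bound.

Let $q\in(0,1]$ and $r=2/q$. Fix a smooth non-increasing function $\Psi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Define
$$\psi_\nu(y)=\Psi(\|y-o_\nu\|),\qquad\chi_\nu(y)=r+r\sin\frac{\langle o_\nu,y\rangle-1}{r}.$$
The functions $\psi_\nu$ have disjoint supports, and their first two derivatives are bounded by absolute constants. Also
$$0\le\chi_\nu\le2r,\qquad\|\nabla\chi_\nu\|\le1,\qquad\|\nabla^2\chi_\nu\|\le q/2.$$

Write $x=(x_0,\dots,x_N)$ with $x_t\in\mathbb R^{d_0}$, and let $y_t=q^{-t}x_t$. For $t\in[N]$ and an edge $e=(\nu,\nu')$, set
$$\phi_{t,e}(x)=q^{2t}\psi_\nu(y_{t-1})\chi_{\nu'}(y_t).$$
Finally, let
$$F^\circ(x)=\tfrac12\|x\|^2-\chi_{\nu_0}(x_0),\qquad F_s=F^\circ-\sum_{t=1}^N\phi_{t,e_t}.$$

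The Hessian of $\phi_{t,e}$ involves only the blocks $t-1$ and $t$. Its diagonal blocks have norms $O(q^2r)$ and at most $q/2$, and its off-diagonal blocks have norm $O(q)$. Hence
$$\|\nabla^2\phi_{t,e}\|\le C_1q\tag{5}$$
for an absolute constant $C_1$. Treating even and odd $t$ separately shows that $F_s$ is $L_1$-smooth with $L_1=2+2C_1$.

We say that $x$ *hits* level $t$ if $\|y_t-o_{\nu_t}\|\le1/2$. Let $\Gamma=r\sum_{t=0}^Nq^{2t}$ and $F_s^*=\min F_s$.

**Lemma D.1.**

*(a) $F_s(0)-F_s^*\le\Gamma$.*

*(b) If $q<1$, then $F_s$ satisfies the PŁ condition with parameter $(1-q)/512$.*

*(c) If $x$ hits no level $t\ge N/2$, then $F_s(x)-F_s^*\ge q^{N+2}\Gamma/3$. If in addition $q=1$, then $\|\nabla F_s(x)\|\ge1/8$.*

*Proof.* Abbreviate $o_t=o_{\nu_t}$, $\psi_t=\psi_{\nu_t}(y_t)$ and $\chi_t=\chi_{\nu_t}(y_t)$. Put $\psi_{-1}=1$ and $\chi_{N+1}=0$.

The function $\frac12\|y\|^2-\chi_{\nu_t}(y)$ is $\frac12$-strongly convex and $\frac32$-smooth. Its minimizer is $o_t$ and its minimum is $\frac12-r$. Since $\psi_{t-1}\le1$ and $\chi_t\ge0$,
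$$E_t:=\tfrac12\|y_t\|^2-\psi_{t-1}\chi_t+r-\tfrac12\ge0 .$$
All $E_t$ vanish when $y_t=o_t$ for every $t$. Therefore
$$F_s(x)-F_s^*=\sum_{t=0}^Nq^{2t}E_t,\qquad\|\nabla F_s(x)\|^2=\sum_{t=0}^Nq^{2t}\|\gamma_t\|^2,$$
where $\gamma_t=y_t-\psi_{t-1}\nabla\chi_t-q^2\chi_{t+1}\nabla\psi_t$, with gradients taken in $y_t$.

(a) At $x=0$, every $E_t$ is at most $r$.

(b) The vector $-\nabla\psi_t$ is a non-negative multiple of $y_t-o_t$. So if $\psi_{t-1}=1$, strong convexity gives $\langle\gamma_t,y_t-o_t\rangle\ge\frac12\|y_t-o_t\|^2$. Thus
$$\psi_{t-1}=1\ \Longrightarrow\ \|\gamma_t\|\ge\tfrac12\|y_t-o_t\|\ \text{ and }\ E_t\le3\|\gamma_t\|^2.\tag{6}$$
If $\|y_t\|\ge2$, then $\nabla\psi_t=0$ and $\|\gamma_t\|\ge\|y_t\|/2$. So in all cases
$$E_t\le\tfrac12\|y_t\|^2+r\le2\|\gamma_t\|^2+4/q.\tag{7}$$

Let $j$ be the first level with $\|y_j-o_j\|>1/4$. If there is none, (6) proves the claim. Otherwise (6) applies to all $t\le j$ and gives $\|\nabla F_s(x)\|\ge q^j/8$. Using (7) for $t>j$,
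$$F_s(x)-F_s^*\le3\|\nabla F_s(x)\|^2+\frac{4q\cdot q^{2j}}{1-q^2}\le\frac{256}{1-q}\|\nabla F_s(x)\|^2 .$$

(c) For $t>N/2$ we have $\psi_{t-1}=0$, and so $E_t\ge3r/4$. The terms $q^{2t}$ are non-increasing, hence
$$F_s(x)-F_s^*\ge\frac{3r}4q^{N+2}\sum_{t=0}^{N/2-1}q^{2t}\ge\frac34\cdot\frac{N/2}{N+1}\,q^{N+2}\Gamma\ge\frac{q^{N+2}\Gamma}{3}.$$
The level $j$ from part (b) exists, which gives the gradient bound for $q=1$. ∎

### D.2 The Workers

**Lemma D.2.** *Let $\delta n\ge12800\,\bar T^3$. There are losses $F^{(1)},\dots,F^{(n)}$, independent of $s$, with the following property. For every $s$, some set $\mathcal G_s$ of at least $(1-\delta)n$ workers has average loss $F_s$ and satisfies Assumption 2.2 with constant $4C_1q\sqrt{N/\delta}$.*

*Proof.* Let $J$ be the power of two with $\delta n/N<J\le2\delta n/N$. Since $W<16\bar TN$, the hypothesis gives $J>2W$. We can therefore assign to the edges distinct non-constant columns $Z_{\cdot,e}$ of the Sylvester–Hadamard matrix of order $J$. These $\pm1$ columns are orthogonal and each sums to zero. Hence
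$$\sum_{i:\,Z_{i,e}=1}Z_{i,e'}=\frac12\sum_i(1+Z_{i,e})Z_{i,e'}=\frac J2\,\mathbf 1[e=e'].\tag{8}$$

Choose disjoint groups $I_1,\dots,I_N$ of $J$ workers each, and index each group by the rows of the matrix. Put $G=n-NJ/2\ge(1-\delta)n$. For $i\in I_t$, let
$$F^{(i)}=F^\circ-\frac{2G}J\sum_eZ_{i,e}\,\phi_{t,e}.$$
All remaining workers have the loss $F^\circ$. Declare $i\in I_t$ Byzantine if $Z_{i,e_t}=-1$, and declare all other workers good. There are $G$ good workers, and by (8) their average loss is $F_s$.

At any point, at most two of the functions $\phi_{t,e}$ with a given $t$ have a non-zero Hessian. This is because the $\psi_\nu$ have disjoint supports and every node has two outgoing edges. By (5), for all $x$ and $u$,
$$\frac1G\sum_{i\in\mathcal G_s}\|\nabla^2(F^{(i)}-F^\circ)(x)\,u\|^2\le\frac1G\cdot\frac J2\Big(\frac{4GC_1q}{J}\Big)^2\sum_{t=1}^N(\|u_{t-1}\|^2+\|u_t\|^2)\le\frac{16C_1^2q^2N}{\delta}\|u\|^2 .$$
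Integrate along a segment and apply Jensen's inequality. This bounds the second moment of the good workers' gradient differences around the gradient difference of $F^\circ$. Their variance is no larger. ∎

### D.3 What the Queries Reveal

Let all $n$ workers follow the protocol with the losses of Lemma D.2. The method then learns about $s$ only through trusted queries.

**Lemma D.3.** *Let $s$ be uniformly random. With probability at least $3/4$, the output of a method making at most $T$ queries hits no level $t\ge N/2$.*

*Proof.* Fix all randomness of the server and the workers. The method is now a deterministic rule for choosing points from earlier answers, and we extend it arbitrarily to all answer sequences. Add dummy queries if needed, and treat the output as a last query. Call the resulting points $x^1,\dots,x^{\bar T}$.

Let $\mathrm{top}(x)$ be the highest level hit by $x$, or $-1$ if there is none. Let $F_{s,p}$ be $F_s$ with the terms $t>p$ removed. It depends only on $s_1,\dots,s_p$. If $\mathrm{top}(x)<p$, then $F_s=F_{s,p}$ near $x$. Define
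$$p_0=0,\qquad p_k=\max\{p_{k-1},\ \mathrm{top}(x^k)+1\}.$$
Call query $k$ a *jump* if $\mathrm{top}(x^k)\ge p_{k-1}+h$.

*Jumps are unlikely.* Fix $k$ and a level $t\ge h$. Let $\tilde x$ be the $k$-th query when the method is run against $F_{s,t-h}$. If $p_{k-1}\le t-h$, then $x^k=\tilde x$. The point $\tilde x$ depends only on $s_1,\dots,s_{t-h}$, and at level $t$ it lies within $1/2$ of at most one $o_\nu$. The node $\nu_t$ is uniform and independent of these bits. So $\tilde x$ hits level $t$ with probability at most $2^{-h}$. By a union bound, a jump occurs with probability at most $\bar TN2^{-h}\le1/8$.

*Without jumps, the revealed prefix has a short description.* We claim that the record $(p_l,s_{p_l})_{l\le k}$ determines $s_1,\dots,s_{p_k}$, and argue by induction on $k$. The bits up to $p_{k-1}$ determine the first $k-1$ answers, and hence $x^k$. Suppose $p_k>p_{k-1}$. Then $x^k$ hits level $t=p_k-1$, so $x^k$ and $t$ determine $\nu_t=(s_{t-h+1},\dots,s_t)$. Since there is no jump, $t-h<p_{k-1}$, and all bits up to $t$ are now known. The record supplies $s_{t+1}$, which proves the claim.

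The sequence $(p_k)$ is non-decreasing with values in $\{0,\dots,N+1\}$. The number of possible records is therefore at most
$$\binom{N+1+\bar T}{\bar T}2^{\bar T}\le120^{\bar T}.$$
If there is no jump and the output hits a level $t\ge N/2$, then the record determines the first $N/2=10\bar T$ bits of $s$. This event has probability at most $(120/1024)^{\bar T}<1/8$. Adding the two probabilities finishes the proof. ∎

### D.4 Proofs of the Lower Bounds

*Proof of Theorem 3.1.* Take $x^0=0$ and $f_i(x)=\lambda\sigma^2F^{(i)}(x/\sigma)$, where $\sigma$ is defined by $\lambda\sigma^2\Gamma=\Delta_0$. By Lemma D.1(a), the initial gap is at most $\Delta_0$. The scaling multiplies the smoothness, Hessian variance and PŁ constants by $\lambda$. The dimension is $(N+1)d_0=O(\bar T\log(\bar T+1))$.

By Lemma D.3 and averaging, there is a fixed $s$ for which $\hat x/\sigma$ hits no level $t\ge N/2$ with probability at least $3/4$. Let
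$$\lambda_1=\min\Big\{\frac{L}{2L_1},\frac{\beta}{4C_1\sqrt N}\Big\}=\Theta(\lambda_T).$$

(i) Take $q=1$ and $\lambda=\lambda_1$. Assumptions 2.1 and 2.2 hold, and $\Gamma=2(N+1)$. Lemma D.1(c) gives
$$\|\nabla f(\hat x)\|^2\ge\frac{\lambda^2\sigma^2}{64}=\frac{\lambda_1\Delta_0}{128(N+1)}.$$

(ii) Suppose $\mu\le L/(1024L_1)$. Take $\lambda=\lambda_1+512\mu$ and $q=\lambda_1/\lambda$. Then $\lambda L_1\le L$, $\lambda q=\lambda_1$ and $\lambda(1-q)/512=\mu$. So Assumptions 2.1, 2.2 and 2.4 hold. Lemma D.1(c) gives
$$f(\hat x)-f_*\ge\frac{\Delta_0}3\Big(1+\frac{512\mu}{\lambda_1}\Big)^{-(N+2)}.$$
The inequality $1+au\le(1+u)^a$, valid for $a\ge1$ and $u\ge0$, turns this into the stated bound. ∎

*Proof of Corollary 3.2.* The upper bounds follow from Theorems 2.1 and 2.2 with exact uncompressed differences, or from gradient descent on the oracle.

For the lower bounds, consider a successful method with $\bar T=T+1$ at most $\mathcal T_{\rm NC}$ or $\mathcal T_{\rm PL}$, respectively. Theorem 3.1 then applies. In the non-convex case it gives $\lambda_T\Delta_0\le C\bar T\varepsilon^2$. Together with $\bar T\ge1$, this rearranges to $\bar T=\Omega(\mathcal T_{\rm NC})$.

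In the PŁ case it gives
$$C\bar T\ln(1+\mu/\lambda_T)\ge\ell-\ln3\ge\ell/3.$$
If $\lambda_T=L$, then $\bar T\ge L\ell/(3C\mu)$. Otherwise $\mu/\lambda_T=\mu\sqrt{\bar T}/\beta$, and we may assume $\bar T\le\ell/\ln(1+\theta)$. Since $\ln(1+\theta)\ge\theta/(1+\theta)$,
$$\frac{\mu^2\bar T}{\beta^2}\le\frac{\theta^3}{\ln(1+\theta)}\le\theta^2(1+\theta).$$
Hence $1+\mu/\lambda_T\le(1+\theta)^2$, and $\bar T\ge\ell/(6C\ln(1+\theta))$. In both cases $\bar T=\Omega(\mathcal T_{\rm PL})$. ∎
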